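\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Net}{\mathcal N}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Ups}{\Upsilon}

\title{Exact ReLU realization of binary affine refinement iterates\\
via minima of hat functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Gantumur and Bolorkhuu: for a finite
matrix mask and compactly supported continuous piecewise linear data, the
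$n$-th binary affine refinement iterate is computed exactly by a ReLU network
of fixed width and depth $O(n)$.  Earlier proofs follow the residual orbit of
the input, retrace it with a memory device, and handle the binary digits by
switching or clipping.  None of these steps is needed here.

The proof rests on two elementary facts.  Every compactly supported continuous
piecewise linear function is a linear combination of minima of weighted
neighboring hats of mesh $\frac13$.  Every power of the homogeneous refinement
operator commutes with such minima, once the minimum is extended to signed
arguments by the minmod function.  The refinement iterates of finitely many
hats therefore satisfy a closed recursion at each fixed point of the line, and
the network consists of an input layer followed by $n$ copies of one two-layer
block.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

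\subsection{Background and motivation}

After $n$ steps, a refinement rule can turn a continuous piecewise linear
(CPwL) function into one with exponentially many pieces.  Daubechies et
al.~\cite{refinable} showed that, for homogeneous scalar binary rules, a ReLU
network of fixed width and depth $O(n)$ still represents the result exactly.
Bolorkhuu and Gantumur extended this to matrix masks~\cite{loop} and to affine
rules~\cite{memory}, with a restriction on the forcing term in the binary case.
Removing that restriction is the main result of~\cite{cone}, and our purpose is
to give it a simpler proof.

The operators in question are
\begin{equation}
\label{eq:VW}
  (Vf)(t)=\sum_{j\in\Z}A_jf(2t-j),
  \qquad
  Wf=Vf+B,
\end{equation}
where the mask $A_j\in\R^{p\times p}$ is finitely supported.  The existing
affine constructions compute $W^{r+1}\gamma$ at $t$ from the values of
$W^r\gamma$ at the points $2t-j$.  This forces them to deal with two
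difficulties.  The set of relevant shifts $j$ jumps as $t$ varies, and the
residual orbit $2^rt\bmod1$ is needed in the order opposite to that in which it
is generated.

We keep the point $t$ fixed and change the function instead, by writing
\[
  V^{r+1}h=V^r(Vh).
\]
If finitely many functions $h_i$ spanned a $V$-invariant space containing the
data, this would be a closed linear recursion for the values $V^rh_i(t)$.  In
general there is no such space, since $V$ keeps creating breakpoints.  However,
the minimum of two neighboring hat functions also has a new breakpoint.  We
show that finitely many narrow hats generate all the required functions by
linear combinations and minima, and that $V^r$ respects both operations.  The
recursion then closes, and it is piecewise linear.

\subsection{Main results}

Write $\Ups_{w,D}(\ReLU;d,N)$ for the set of maps $\R^d\to\R^N$ computed by
ReLU networks of width at most $w$ and depth at most $D$.

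\begin{theorem}[Main theorem]
\label{thm:intro-main}
Let $W$ be given by \eqref{eq:VW}, and let $\gamma,B:\R\to\R^p$ be CPwL with
compact support.  There are constants $C_0,C_2$, depending only on the mask,
$\gamma$, and $B$, such that
\[
  W^n\gamma\in\Ups_{C_0,\,2n+1}(\ReLU;1,p),
  \qquad n\ge1,
\]
with all weights and biases at most $C_2$ in absolute value.
\end{theorem}

Theorems~1.1 and~6.2 of~\cite{cone} assert fixed width, depth $C_1n$, and
coefficients bounded by $C_2\Lambda^n$, for data in a support window preserved
by $V$.  Theorem~\ref{thm:intro-main} contains them, with $C_1=3$ and
$\Lambda=1$.  Its proof occupies Sections~\ref{sec:hats}
and~\ref{sec:realization} and quotes no outside result.

\subsection{Contribution and relation to earlier constructions}

The proof in~\cite{cone} combines vectorization, reflection doubling, a cone
switch tuned by Lipschitz estimates, residual memory, and a gluing step.  Two
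later proofs cover general lattices and stage-dependent data.  Gantumur and
Bolorkhuu~\cite{atlas} switch between charts of the residual torus, extending a
homogeneous construction of Gantumur~\cite{two-chart}.  They already obtain
coefficients bounded independently of $n$, so that improvement
over~\cite{cone} is not ours.

The simplest earlier proof known to us is Gantumur's periodization
argument~\cite{periodization}, in which a refinement step is a fixed matrix
followed by clipping.  Even for binary refinement on the line, it uses periodic
cutoffs, bounds on the iterates to set the clipping heights, a polygonal model
of circle doubling, and an injective memory lift whose inverse replays the
orbit.  It also invokes general theorems on extending multivariate CPwL maps
and realizing them by networks.  We replace all of this by two identities.

\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
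  \item \emph{Minmod commutation} (Lemma~\ref{lem:commutation}).
  For two nonnegative functions living in one interval of length one, $V^r$
  carries their minimum to the minmod of their images.

  \item \emph{Expansion in minima of hats} (Lemma~\ref{lem:expansion}).
  A CPwL function is its interpolant on $\frac13\Z$ plus a multiple of one such
  minimum for each breakpoint off this grid.
\end{enumerate}

The network makes one forward pass, and neither the values nor the slopes of
the iterates have to be estimated.

The ingredients have precedents.  Decomposition into narrow hats is used
in~\cite{refinable}, and separation of translates is central
to~\cite{periodization}.  Our state consists of values of the map
$f\mapsto V^rf(t)$, so it is related to the forward adjoint recursions for
homogeneous refinement in~\cite{refinable,loop,two-chart} and
\cite[Appendix~A]{cone}, which are steered by a separately computed orbit.
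Accumulating a sum in an extra channel is standard~\cite{nonlinear}.
Subdividing hats by taking minima is the Schauder hat technique of many-valued
logic~\cite{mundici}, and minmod is a classical slope limiter~\cite{leveque}.
What is new, to our knowledge, is the closed recursion obtained by combining
(i) and~(ii), and with it the realization by a single repeated block.

\subsection{Organization}

Section~\ref{sec:hats} proves the two identities, and
Section~\ref{sec:realization} deduces the main theorem.  The remaining material
is supplementary.  Section~\ref{sec:extensions} treats stage-dependent data of
any fixed arity and lowers the depth in the main theorem to $n+1$.
Appendix~\ref{app:multivariate} adapts the argument to several variables.

\section{Minmod commutation and hat expansions}
\label{sec:hats}

\subsection{Network and CPwL conventions}

Let $\sigma(s)=\max\{s,0\}$, acting coordinatewise on vectors.  A network of
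depth $D$ is a composition
$P_D\circ\sigma\circ P_{D-1}\circ\cdots\circ\sigma\circ P_0$ with affine maps
$P_k$.  Its width is the largest dimension of its $D$ hidden layers.  Width and
depth can be increased at will by inserting zero neurons and repeating a hidden
layer.

A compactly supported CPwL function $f$ on $\R$ has finitely many breakpoints
$\xi$.  Denote its slope jumps by $[f'](\xi)=f'(\xi+)-f'(\xi-)$.  Then
\begin{equation}
\label{eq:hinge}
  f(t)=\sum_\xi\sigma(t-\xi)\,[f'](\xi),
\end{equation}
so $f$ is a network of depth one.

The \emph{minmod} function is
\[
  \mu(u,v)=\min\{\sigma(u),\sigma(v)\}-\min\{\sigma(-u),\sigma(-v)\}.
\]
Since $\min\{a,b\}=\sigma(a)-\sigma(a-b)$ for $a,b\ge0$, it is a network of
depth two and width four, without biases.  Considering $c\ge0$ and $c<0$
separately, we see that
\begin{equation}
\label{eq:homogeneity}
  \mu(ca,cb)=c\min\{a,b\},
  \qquad a,b\ge0,\quad c\in\R.
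\end{equation}
In particular, $\mu(c,c)=c$.  On vectors and matrices, $\mu$ acts entrywise.

\subsection{Shift sums and minmod commutation}

We call an operator $U$ a \emph{shift sum} if it has the form
\[
  (Uf)(t)=\sum_{j\in\Z}S_jf(\lambda t-j),
\]
with $\lambda>0$ and finitely many nonzero $S_j\in\R^{p\times p}$.  We let it
act on functions with values in $\R^{p\times q}$, for any $q$.  With $I$ the
$p\times p$ identity matrix, we have $U(gc)=U(gI)\,c$ for every scalar function
$g$ and constant $c\in\R^{p\times q}$.  The identity operator is a shift sum,
and if $U$ is one, then so is $UV$:
\begin{equation}
\label{eq:closure}
  (UVf)(t)=\sum_{j,k}S_jA_k\,f\bigl(2\lambda t-(2j+k)\bigr).
\end{equation}
Hence $V^r$ is a shift sum for every $r\ge0$.

\begin{lemma}[Minmod commutation]
\label{lem:commutation}
Let $g,h:\R\to[0,\infty)$ vanish outside the same open interval of length one.
Then every shift sum $U$ satisfies
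\[
  U\bigl(\min\{g,h\}I\bigr)(t)=\mu\bigl(U(gI)(t),\,U(hI)(t)\bigr),
  \qquad t\in\R.
\]
\end{lemma}

\begin{proof}
Fix $t$.  The interval contains at most one of the points $\lambda t-j$,
$j\in\Z$.  If it contains none, both sides vanish.  If it contains
$x=\lambda t-j$, the three sums reduce to $\min\{g(x),h(x)\}S_j$, $g(x)S_j$,
and $h(x)S_j$.  Apply \eqref{eq:homogeneity} with $c$ equal to each entry of
$S_j$.
\end{proof}

\subsection{Support window and hat expansion}

Fix an integer $K\ge1$ such that $\gamma$ and $B$ are supported in $[-K,K]$ and
$A_j=0$ for $|j|\ge K$.  If $|2t-j|\le K+1$ and $|j|\le K-1$, then $|t|\le K$.
Therefore
\begin{equation}
\label{eq:window}
  \operatorname{supp}f\subset[-K-1,K+1]
  \quad\Longrightarrow\quad
  \operatorname{supp}Vf\subset[-K,K].
\end{equation}
We use the nodal hats of the grid $\frac13\Z$,
\[
  h_i(t)=\sigma\bigl(1-|3t-i|\bigr),
  \qquad |i|\le3K.
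\]
Two neighbors $h_i$ and $h_{i+1}$ vanish outside
$(\frac{i-1}3,\frac{i+2}3)$, an open interval of length one.  This is the
reason for the mesh $\frac13$.

\begin{lemma}[Expansion in minima of hats]
\label{lem:expansion}
Every CPwL function $f:\R\to\R^{p\times q}$ supported in $[-K,K]$ is a finite
sum of terms
\begin{equation}
\label{eq:term}
  \min\{ah_i,bh_k\}\,c,
  \qquad a,b\in[0,1],\quad k\in\{i,i+1\},\quad |i|,|k|\le3K,\quad
  c\in\R^{p\times q}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi$ be the set of breakpoints of $f$ outside $\frac13\Z$.  For
$\xi\in\Xi$, write $3\xi=i+\theta$ with an integer $-3K\le i<3K$ and
$0<\theta<1$, and set
\[
  g_\xi=\min\{\theta h_i,(1-\theta)h_{i+1}\}.
\]
This function vanishes outside $(\frac i3,\frac{i+1}3)$.  At
$t=\frac{i+s}3$, $0\le s\le1$, it equals $\min\{\theta(1-s),(1-\theta)s\}$.
Thus its only breakpoint off the grid is $\xi$, and $[g_\xi'](\xi)=-3$.
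Consequently $f+\frac13\sum_{\xi\in\Xi}g_\xi\,[f'](\xi)$ is affine between
consecutive grid points and agrees with $f$ on the grid.  It is therefore the
nodal interpolant of $f$, that is,
\begin{equation}
\label{eq:expansion}
  f=\sum_{|i|\le3K}h_i\,f(i/3)-\frac13\sum_{\xi\in\Xi}g_\xi\,[f'](\xi).
\end{equation}
Since $h_i=\min\{h_i,h_i\}$, all terms have the form \eqref{eq:term}.
\end{proof}

\section{Realization of the affine cascade}
\label{sec:realization}

\subsection{A readout valid at every level}

Set $E=(\R^{p\times p})^{6K+1}$.  The \emph{hat state} of a shift sum $U$ is
the map
\[
  H_U:\R\to E,
  \qquad
  H_U(t)=\bigl(U(h_iI)(t)\bigr)_{|i|\le3K}.
\]

\begin{proposition}[Universal readout]
\label{prop:readout}
For each CPwL function $f:\R\to\R^{p\times q}$ supported in $[-K,K]$, there is
a network $\Net_f:E\to\R^{p\times q}$ of depth two, without biases, such that
\[
  (Uf)(t)=\Net_f\bigl(H_U(t)\bigr)
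  \qquad\text{for all shift sums $U$ and all $t\in\R$.}
\]
\end{proposition}

\begin{proof}
Expand $f$ by Lemma~\ref{lem:expansion}.  For $X=(X_i)\in E$, define
$\Net_f(X)$ by replacing each term $\min\{ah_i,bh_k\}\,c$ with
$\mu(aX_i,bX_k)\,c$.  Placing these copies of $\mu$ side by side gives a network
of depth two without biases.  By Lemma~\ref{lem:commutation},
\[
  U\bigl(\min\{ah_i,bh_k\}\,c\bigr)
  =\mu\bigl(a\,U(h_iI),\,b\,U(h_kI)\bigr)\,c,
\]
and summing over the terms proves the identity.
\end{proof}

\subsection{Main binary affine theorem}

Because $\Net_f$ does not depend on $U$, the same block can perform every
refinement step.

\begin{theorem}[Realization by one repeated block]
\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:intro-main}, there are a network
$Z_0:\R\to E\times\R^p$ of depth one and a network
$\Psi:E\times\R^p\to E\times\R^p$ of depth two, the latter without biases, such
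that
\begin{equation}
\label{eq:realization}
  W^n\gamma=\pi\circ\Psi^n\circ Z_0
  \quad\text{on }\R,
  \qquad n\ge0,
\end{equation}
where $\pi(X,y)=y$.  Consequently, Theorem~\ref{thm:intro-main} holds.
\end{theorem}

\begin{proof}
The functions $f_i=V(h_iI)$ and $\delta=W\gamma-\gamma$ are CPwL, and they are
supported in $[-K,K]$ by \eqref{eq:window}.  Define
\[
  \Psi(X,y)=\Bigl(\bigl(\Net_{f_i}(X)\bigr)_{|i|\le3K},\;y+\Net_\delta(X)\Bigr),
  \qquad
  Z_r=\bigl(H_{V^r},\,W^r\gamma\bigr).
\]
Since $y=\mu(y,y)$, the map $\Psi$ is a network of depth two without biases.
The map $Z_0=((h_iI)_i,\gamma)$ has depth one by \eqref{eq:hinge}.

Using $Wf-Wg=V(f-g)$ and Proposition~\ref{prop:readout} with $U=V^r$, we obtain
\begin{align*}
  V^{r+1}(h_iI)&=V^rf_i=\Net_{f_i}\circ H_{V^r},\\
  W^{r+1}\gamma-W^r\gamma&=V^r\delta=\Net_\delta\circ H_{V^r}.
\end{align*}
These identities say that $Z_{r+1}=\Psi\circ Z_r$, which proves
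\eqref{eq:realization}.

Finally, write $Z_0=P_1\circ\sigma\circ P_0$ and
$\Psi=Q_2\circ\sigma\circ Q_1\circ\sigma\circ Q_0$.  For $n\ge1$, formula
\eqref{eq:realization} is a network of depth $2n+1$ in which every affine map
is one of
\[
  P_0,\qquad Q_0\circ P_1,\qquad Q_1,\qquad Q_0\circ Q_2,\qquad \pi\circ Q_2.
\]
These five maps do not depend on $n$, so the width, weights, and biases are
bounded independently of $n$.
\end{proof}

\begin{remark}[The block in closed form]
\label{rem:explicit}
We have $f_i(t)=\sum_jh_{i+3j}(2t)A_j$, where the formula defining $h_\ell$ is
now used for all $\ell\in\Z$.  For the halved hats, \eqref{eq:expansion} reads
\[
  h_{2k+1}(2\,\cdot)=2\min\{h_k,h_{k+1}\},
  \qquad
  h_{2k}(2\,\cdot)=h_k-\min\{h_{k-1},h_k\}-\min\{h_k,h_{k+1}\}.
\]
The update of the hat state is therefore $X_i\mapsto\sum_{|j|<K}Y_{i+3j}A_j$,
where
\[
  Y_{2k+1}=2\mu(X_k,X_{k+1}),
  \qquad
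  Y_{2k}=X_k-\mu(X_{k-1},X_k)-\mu(X_k,X_{k+1}).
\]
Only stored coordinates occur, since $|i+3j|\le6K-3$.
\end{remark}

\section{Stage-dependent data and depth reduction}
\label{sec:extensions}

\subsection{Stage-dependent masks and forcing}

Proposition~\ref{prop:readout} applies equally to products of different
refinement operators.  This gives the next result, which includes the
extensions to fixed-span forcing and fixed arity in
\cite[Corollary~6.3 and Theorem~B.5]{cone}.  Stage-dependent masks were treated
earlier in~\cite{li-wang,atlas}.

\begin{corollary}[Stage-dependent realization]
\label{cor:stage}
Fix integers $M\ge2$ and $K,m\ge1$, and let
\[
  \gamma_{r+1}=V_r\gamma_r+B_r,
  \qquad
  (V_rf)(t)=\sum_{|j|<K}A_j^{[r]}f(Mt-j),
  \qquad 0\le r<n.
\]
Suppose that $\gamma_0$ and all $B_r$ are CPwL, are supported in $[-K,K]$, and
have at most $m$ breakpoints each.  Then $\gamma_n$ is computed by a network of
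depth $2n+3$ and width at most $C=C(p,K,M,m)$.  If all mask entries and all
slopes of the components of $\gamma_0$ and the $B_r$ are at most $R$ in
absolute value, then its weights and biases are bounded by $C(1+R)$.
\end{corollary}

\begin{proof}
Both \eqref{eq:closure} and \eqref{eq:window} hold with $M$ in place of $2$.
Thus $U_0=\mathrm{id}$ and $U_{k+1}=U_kV_{n-1-k}$ define shift sums, and
\[
  \gamma_n=U_n\gamma_0+\sum_{k=0}^{n-1}U_kB_{n-1-k}.
\]
Starting from $(H_{U_0}(t),0)$, apply the blocks
\[
  (X,y)\mapsto
  \Bigl(\bigl(\Net_{V_r(h_iI)}(X)\bigr)_{|i|\le3K},\;y+\Net_{B_r}(X)\Bigr)
\]
in the order $r=n-1,\ldots,0$.  By Proposition~\ref{prop:readout}, the state
after $k$ blocks is the value at $t$ of
$(H_{U_k},\sum_{\ell<k}U_\ell B_{n-1-\ell})$.  A last block
$(X,y)\mapsto y+\Net_{\gamma_0}(X)$ returns $\gamma_n(t)$.

Each $V_r(h_iI)$ has at most $6K$ breakpoints.  Hence every expansion
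\eqref{eq:expansion} used here has at most $12K+1+m$ terms, which bounds the
width.  In each block, the first two linear maps have entries in $[-1,1]$.  The
nonzero entries of the third are, up to sign, either $1$ or entries of the
coefficients in \eqref{eq:expansion}, and so are $O(1+R)$.  Joining two blocks
multiplies one matrix of each kind, both of bounded size.  The input layer
depends only on $p$ and $K$.  This gives the coefficient bound.
\end{proof}

\subsection{One hidden layer per step}

The first layer of $\mu$ serves only to separate signs, and this can be done in
the mask instead.

\begin{corollary}[Depth $n+1$]
\label{cor:depth}
Theorem~\ref{thm:intro-main} holds with $n+1$ in place of $2n+1$.
\end{corollary}

\begin{proof}
Suppose first that all mask entries are nonnegative.  Then so are the entries
of $H_{V^r}(t)$, and in each readout we may replace $\mu(u,v)$ by
$\sigma(u)-\sigma(u-v)$.  Carrying $y$ as $\sigma(y)-\sigma(-y)$, we obtain a
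block of depth one.  For a general mask, apply $\sigma$ entrywise and set
\[
  \widetilde A_j=
  \begin{bmatrix}\sigma(A_j)&\sigma(-A_j)\\ \sigma(-A_j)&\sigma(A_j)\end{bmatrix},
  \qquad
  \widetilde\gamma=\begin{bmatrix}\gamma\\0\end{bmatrix},
  \qquad
  \widetilde B=\begin{bmatrix}B\\0\end{bmatrix},
  \qquad
  P=\begin{bmatrix}I&-I\end{bmatrix}.
\]
The corresponding operator $\widetilde W$ has a nonnegative mask, and
$P\widetilde A_j=A_jP$ gives $W^n\gamma=P\widetilde W^n\widetilde\gamma$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

At any point $t$, the values of the $r$-th iterates of finitely many hats
determine $V^rf(t)$ for every CPwL function $f$ in the support window, through
a two-layer network that depends on neither $r$ nor $t$.  Taking for $f$ the
refined hats advances the level, and taking $f=W\gamma-\gamma$ yields the
increment of the affine iterate.  Fixed width, linear depth, and bounded
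coefficients all follow because one block is repeated.  As in the earlier work,
the result concerns exact real arithmetic, and we have not studied the effect
of rounding.

\appendix

\section{Homogeneous readouts in several variables}
\label{app:multivariate}

The simplification is not confined to the line.  We use the same method to
recover the stationary multivariate theorem of~\cite{atlas,periodization}.  We
do not reprove their estimates in terms of prescribed networks for
stage-dependent data.  In this appendix only, we quote the following result
\cite[Theorem~2.1]{arora}: a continuous function on $\R^k$ that is affine on
each of finitely many polyhedra covering $\R^k$ is computed by a ReLU network.

\subsection{Local generators}

Let $D_\rho=(-\rho,\rho)^d$.  Fix CPwL maps $\chi:\R^d\to[0,1]$ and
$\phi:\R^d\to\R^d$ with
\[
  \chi=1\text{ on }D_{1/6},\qquad
  \chi=0\text{ off }D_{1/3},\qquad
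  \phi(t)=t\text{ on }D_{1/3},\qquad
  \phi=0\text{ off }D_{1/2}.
\]
The $d+1$ components of $e=(\chi,\phi)$ will replace a pair of neighboring
hats.  The perspective function, familiar from convex analysis, will replace
$\mu$.

\begin{lemma}[Perspective readout]
\label{lem:perspective}
Let $g:\R^d\to\R$ be CPwL and vanish outside $D_{1/6}$.  Set
$G(s,x)=s\,g(x/s)$ for $s\ne0$, and $G(0,x)=0$.  Then $G$ is computed by a ReLU
network, and
\[
  G\bigl(c\,e(t)\bigr)=c\,g(t),
  \qquad c\in\R,\quad t\in\R^d.
\]
\end{lemma}

\begin{proof}
The bound $|G(s,x)|\le|s|\sup|g|$ gives continuity at $s=0$.  Choose finitely
many hyperplanes $a\cdot t=b$ such that $g$ is affine on each cell they cut
out.  Then $G$ is linear on each cell cut out by $s=0$ and the hyperplanes
$a\cdot x=bs$, so it is computed by a network.

Since $G(cs,cx)=c\,G(s,x)$ for all real $c$, it suffices to prove the identity
for $c=1$.  On $D_{1/6}$ we have $e(t)=(1,t)$, and the identity is immediate.
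Elsewhere, either $\chi(t)=0$ or $\phi(t)/\chi(t)=t/\chi(t)\notin D_{1/6}$, so
both sides vanish.
\end{proof}

\subsection{Realization consequence}

\begin{theorem}[Multivariate realization]
\label{thm:multivariate}
Let $M\in\Z^{d\times d}$ have all eigenvalues of modulus greater than one.  Let
$(Vf)(t)=\sum_{j\in\Z^d}A_jf(Mt-j)$ have a finitely supported matrix mask, let
$\gamma,B:\R^d\to\R^p$ be CPwL with compact support, and set $Wf=Vf+B$.  Then
$W^n\gamma$ is computed by a ReLU network of depth $O(n)$ whose width, weights,
and biases are bounded independently of $n$.
\end{theorem}

\begin{proof}
Choose a norm in which $M^{-1}$ is a strict contraction.  A large closed ball
$\Omega$ about the origin contains the supports of $\gamma$ and $B$, and
satisfies $M^{-1}(\Omega+D_{1/2}+j)\subset\Omega$ whenever $A_j\ne0$.  Cover
$\Omega$ by finitely many cubes $z+D_{1/6}$ with $z\in\Omega$.  Let the $h_i$
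now be the components of the corresponding maps $e(\cdot-z)$, and define
$H_{V^r}$ as before.  The functions $V(h_iI)$ and $W\gamma-\gamma$ are
supported in $\Omega$.

Let $f$ be a matrix-valued CPwL function supported in $\Omega$.  Its nodal
expansion on a sufficiently fine compatible triangulation writes it as a finite
sum of terms $g(\cdot-z)\,c$, with $z$ one of the chosen centers, $g$ as in
Lemma~\ref{lem:perspective}, and $c$ a constant matrix.  As in
\eqref{eq:closure}, $V^r$ has the form $(V^rf)(t)=\sum_jS_jf(M^rt-j)$, and at
most one of the points $M^rt-j$ lies in $z+D_{1/2}$.  By
Lemma~\ref{lem:perspective}, each entry of $V^r(g(\cdot-z)I)(t)$ is therefore
obtained by applying $G$ to the corresponding entries of the $d+1$ matrices
$V^r(h_iI)(t)$ that belong to $z$.  Summing over the terms gives a network
$\Net_f$ with $V^rf=\Net_f\circ H_{V^r}$ for all $r\ge0$.  The proof of
Theorem~\ref{thm:main} now yields \eqref{eq:realization} on $\R^d$, with
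networks $Z_0$ and $\Psi$ that do not depend on $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{arora}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee,
\emph{Understanding deep neural networks with rectified linear units},
International Conference on Learning Representations, 2018.

\bibitem{loop}
B.~Bolorkhuu and T.~Gantumur,
\emph{Exact loop controllers for ReLU realization of homogeneous curve
refinements}, arXiv:2605.01655, 2026.

\bibitem{memory}
B.~Bolorkhuu and T.~Gantumur,
\emph{Exact ReLU realization of affine one-dimensional refinement iterates via
residual memory and offset frames}, arXiv:2607.20586, 2026.

\bibitem{refinable}
I.~Daubechies, R.~DeVore, N.~Dym, S.~Faigenbaum-Golovin, S.~Z. Kovalsky,
K.-C. Lin, J.~Park, G.~Petrova, and B.~Sober,
\emph{Neural network approximation of refinable functions},
IEEE Trans. Inform. Theory \textbf{69} (2023), 482--495.

\bibitem{nonlinear}
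I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova,
\emph{Nonlinear approximation and (deep) ReLU networks},
Constr. Approx. \textbf{55} (2022), 127--172.

\bibitem{two-chart}
T.~Gantumur,
\emph{Neural network realization of binary refinement iterates via a two-chart
atlas selector}, arXiv:2608.02624, 2026.

\bibitem{periodization}
T.~Gantumur,
\emph{Exact ReLU realization of lattice refinement via periodization},
arXiv:2612.46564, 2026.

\bibitem{cone}
T.~Gantumur and B.~Bolorkhuu,
\emph{Exact ReLU realization of binary affine refinement iterates via
reflection folding and cone switching}, arXiv:2609.11962, 2026.

\bibitem{atlas}
T.~Gantumur and B.~Bolorkhuu,
\emph{Atlas selectors and residual memory for exact ReLU realization of lattice
refinement iterates}, arXiv:2612.33135, 2026.

\bibitem{leveque}
R.~J. LeVeque,
\emph{Finite Volume Methods for Hyperbolic Problems},
Cambridge University Press, 2002.

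\bibitem{li-wang}
Y.~Li and Y.~Wang,
\emph{Chronological stability for nonstationary matrix refinement},
arXiv:2609.13981, 2026.

\bibitem{mundici}
D.~Mundici,
\emph{A constructive proof of McNaughton's theorem in infinite-valued logic},
J. Symbolic Logic \textbf{59} (1994), 596--602.

\end{thebibliography}

\end{document}
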